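# Recovering the route of a mobile receiver from one fading record: minimax rates beyond the evolutionary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $T$ noisy samples taken by one antenna moving through a frozen planar Gaussian wave field, the Clarke–Jakes model of mobile radio. Under isotropic scattering the evolutionary spectrum of this record depends only on the speed. We show that the record nevertheless determines the whole route, up to a rigid motion. We treat classes of routes of Hölder smoothness $\beta>1$ which turn, have length of order $T$ wavelengths, and are sampled above the Nyquist rate. The minimax root mean square position error, truncated at a fixed fraction of a wavelength, is of exact order $T^{-(\beta-1)/(2\beta+1)}$ wavelengths. This is also the rate for an observer who knows the field everywhere. The angular power distribution may be unknown, provided it is sufficiently smooth and has finitely many zeros. A penalized likelihood estimator, not claimed to be fast to compute, attains the rate without knowledge of $\beta$. For $\beta\ge2$ the minimax rate for the speed is $T^{-3(\beta-1)/(2\beta+1)}$.

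## 1 Introduction

The evolutionary spectrum of Dahlhaus [7] describes a non-stationary series by its second order structure near each point in time. Von Sachs and Schneider [15] estimated it by wavelet thresholding of short-time periodograms. Their application was the signal received by a vehicle of changing speed, whose Doppler band widens and narrows over time. Later work removed the fixed segment length [13] and showed that smooth Gaussian locally stationary models are asymptotically equivalent to observing the log-spectrum in white noise [4]. In those models the evolutionary spectrum carries essentially all the information.

Here we return to the physical model behind the radio example and ask how much can be learned from such a record. The vehicle moves through a random superposition of plane waves [5], [10]. If its route bends, a ray can meet it twice. Two distant samples then have a covariance of size $T^{-1/2}$, whose phase is the distance between the two positions. No short-time analysis sees these covariances. But there are of order $T^2$ of them, and together they carry information of order $T$.

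Our main result, Theorem 4.8, shows that this information is as good, in rate, as a perfect map of the field. We assume a $C^1$-compact class of routes, none of them straight, with speed below the Nyquist limit, and white noise of known variance. The angular amplitude of the field ranges over a compact subset of $C^2$ and has finitely many zeros; more smoothness is required if $\beta>7$. For routes of smoothness $\beta>1$, the truncated position error modulo rigid motions is then of order

$$r_T=T^{-(\beta-1)/(2\beta+1)}$$

wavelengths. It tends to zero although the route becomes longer and longer. If the class contains a neighbourhood of a circular arc, no estimator does better, even with the field known.

This has a consequence for the time–frequency problem itself. A speed profile of smoothness $s=\beta-1\ge1$ can be estimated at the minimax rate $T^{-3s/(2s+3)}$. The usual rate for a regular time-varying parameter is $T^{-s/(2s+1)}$. For $s>3$, the moving edge of the Doppler band is thus located more precisely than $1/T$, the Fourier resolution of the entire record.

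The core of the proof is Theorem 4.6, which bounds the distance between two routes by the Bhattacharyya divergence of the two records. There are two difficulties. The Doppler spectrum has poles, so the covariance matrices are not bounded in norm. Moreover, distances enter through phases, hence only modulo $2\pi$, and the phase may slip by whole cycles along the route.

The closest earlier ideas known to us come from array calibration. Rockah and Schultheiss [14] studied the recovery of the shape of a fixed, non-linear array from finitely many far sources. McCowan, Lincoln and Himawan [11] estimate distances between microphones from the coherence of a diffuse field. Both use many snapshots, whereas we have one snapshot and a growing number of unknown positions. Radio methods with unknown trajectories use further data, such as several antennas or base stations [17]. Deformations of stationary processes and fields have been estimated from one realization through their local structure [1], [6], [12]; along a curve in an isotropic field, the local spectrum reveals only the speed. The field itself is Berry's random wave [3], whose long-range dependence along lines is studied in [8]. We know of no earlier consistency result or rate for the present problem. The passage from Theorem 4.6 to an estimator uses the complexity penalization of Barron and Cover [2] and Zhang [18].

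Section 2 collects three geometric lemmas, and Section 3 introduces the model. Section 4 proves the information inequality and the main theorem. Section 5 treats the speed and the evolutionary spectrum, and gives two situations in which recovery fails.

## 2 Chords and distances on plane curves

### 2.1 Transversal pairs

Write $e_\alpha=(\cos\alpha,\sin\alpha)$, and $z^\perp$ for the rotation of $z$ by $\pi/2$. A *route* is a map $\gamma\in C^1([0,1],\mathbb R^2)$ with $\gamma'\ne0$. It may intersect itself. Let $\ell_u$ be its tangent line at $u$, and write

$$\gamma(u)-\gamma(v)=\rho(u,v)\,e(u,v),\qquad \rho\ge0,\qquad e(u,v)=e_{\theta(u,v)} .$$

Where $\rho>0$,

$$\partial_u\rho=\gamma'(u)\cdot e,\quad \partial_v\rho=-\gamma'(v)\cdot e,\quad \partial_v\theta=-\gamma'(v)\cdot e^\perp/\rho,\quad \partial_v\partial_u\rho=(\gamma'(u)\cdot e^\perp)\,\partial_v\theta. \tag{2.1}$$

We call $(u,v)$ *transversal* if $\gamma(v)\notin\ell_u$ and $\gamma(u)\notin\ell_v$. The transversal pairs form an open symmetric set. On it,

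$$|\partial_u\rho|<|\gamma'(u)|,\qquad|\partial_v\rho|<|\gamma'(v)|,\qquad\partial_v\theta\ne0,\qquad\partial_v\partial_u\rho\ne0 .$$

**Lemma 2.1:** *Let $A$ be a compact interval such that $\gamma(A)$ is not contained in a line.*

*(i) Given countably many lines and finitely many points, there is an interior point $v$ of $A$ such that $\gamma(v)$ lies on none of the lines and $\ell_v$ contains none of the points.*

*(ii) There is a countable family $\mathcal L$ of lines such that, if $\gamma(u)$ lies on none of them, $(u,v)$ is transversal for almost every $v\in A$.*

**Proof:** (i) Add to the lines one through each given point. The tangent directions on the interior of $A$, modulo $\pi$, fill a non-degenerate interval. We show that only a null set of directions is excluded.

For a line $\ell$, a parameter $v$ with $\gamma(v)\in\ell$ and $\ell_v\ne\ell$ is isolated in $\gamma^{-1}(\ell)$. So only countably many tangent directions occur at points of the given lines. If $p\in\ell_v$ and $p\ne\gamma(v)$, the direction of $\ell_v$ is a critical value of the $C^1$ function $v\mapsto\arg(\gamma(v)-p)$. These values form a null set by Sard's theorem.

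(ii) Let $\mu$ be the image of Lebesgue measure on $A$ under $v\mapsto\ell_v$, and put its atoms into $\mathcal L$. For points $p$ on none of these lines, the pencils $\{\ell:p\in\ell\}$ have pairwise $\mu$-null intersections. Hence only countably many of them have positive measure. Add to $\mathcal L$ a line through each of the corresponding points.

If $\gamma(u)$ avoids $\mathcal L$, then $\{v\in A:\gamma(u)\in\ell_v\}$ is null. Apart from countably many exceptions, $\gamma(v)\in\ell_u$ implies $\ell_v=\ell_u$, and hence $\gamma(u)\in\ell_v$. ■

### 2.2 Approximate distances

For two families of points $(x_t)$ and $(y_t)$ in the plane put

$$\phi(s,t)=|y_s-y_t|-|x_s-x_t|. \tag{2.2}$$

Rigid motions include reflections throughout.

**Lemma 2.2:** *Let both families have diameter at most $C_1T$, and let $x_{t_1},x_{t_2},x_{t_3}$ span a triangle of area at least $c_1T^2$. There is a rigid motion $g$ such that, for all $s$,*

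$$|gy_s-x_s|\le C\Big(\sum_{i<j}|\phi(t_i,t_j)|+\sum_i|\phi(s,t_i)|\Big),\qquad C=C(c_1,C_1).$$

**Proof:** Rescale to $T=1$ and translate so that $x_{t_1}=y_{t_1}=0$. Denote the two sums by $\omega$ and $\omega_s$. Let $M$ have columns $x_{t_2},x_{t_3}$, and let $\tilde M$ have columns $y_{t_2},y_{t_3}$. Then $M^{-1}$ is bounded, and polarization gives

$$\tilde M^\top\tilde M-M^\top M=O(\omega),\qquad \tilde M^\top y_s-M^\top x_s=O(\omega+\omega_s).$$

So $N=\tilde MM^{-1}$ satisfies $N^\top N=I+O(\omega)$ and $N^\top y_s=x_s+O(\omega+\omega_s)$. By polar decomposition, $N^\top$ is within $O(\omega)$ of an orthogonal matrix $g$. ■

The next lemma says that a slowly varying function which stays near $2\pi\mathbb Z$ can change level only across gaps in its domain.

**Lemma 2.3:** *Let $F$ be an interval of integers with at most $n$ points removed. Let $\zeta:F\to\mathbb R$ satisfy*

$$\operatorname{dist}(\zeta(s),2\pi\mathbb Z)\le\varepsilon\le\tfrac12,\qquad|\zeta(s)-\zeta(s')|\le1+\lambda|s-s'|,$$

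*where $0\le\lambda\le1$. Then $\max\zeta-\min\zeta\le2\varepsilon+2\lambda n$.*

**Proof:** Let $s<s'$ be neighbours in $F$ at which the nearest multiples of $2\pi$ differ by $2\pi j>0$ in absolute value. Then $2\pi j\le2+\lambda(s'-s)$, so $\lambda(s'-s)>4$. Therefore $2\pi j\le\frac32\lambda(s'-s)\le2\lambda(s'-s-1)$. Sum over all neighbours. ■

## 3 Fading along a route and its evolutionary spectrum

We use the model of [5], [10] in complex baseband form. The unit of length is the wavelength divided by $2\pi$. Complex Gaussian variables are centred and circular unless a mean is specified.

**Definition 3.1:** *Let $W$ be standard complex Gaussian white noise on $[0,2\pi)$ and let $a$ be a real $2\pi$-periodic function. The field with angular amplitude $a$ is*

$$Z(z)=\int_0^{2\pi}a(\alpha)\,e^{iz\cdot e_\alpha}\,dW(\alpha),\qquad z\in\mathbb R^2 .$$

*The record along the route $\gamma$ is*

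$$X_t=Z(x_t)+\sigma\xi_t,\qquad x_t=T\gamma(t/T),\qquad t=1,\dots,T. \tag{3.1}$$

*Here $\sigma>0$ is known, and the $\xi_t$ are independent standard complex Gaussian variables, independent of $W$. The law of $X$ is denoted by $P_{\gamma,a}$.*

This is the usual rescaling of locally stationary processes: the velocity at time $t$ is $\gamma'(t/T)$. Write $\gamma'(u)=V(u)e_{\vartheta(u)}$ and assume $V<\pi$. For each fixed lag $k$,

$$\operatorname{cov}(X_{[uT]+k},X_{[uT]})\longrightarrow\int_{-\pi}^{\pi}e^{ik\lambda}f(u,\lambda)\,d\lambda,\qquad 0<u<1,$$

where, with $\alpha_\lambda=\arccos(\lambda/V(u))$,

$$f(u,\lambda)=\frac{a^2(\vartheta(u)+\alpha_\lambda)+a^2(\vartheta(u)-\alpha_\lambda)}{\sqrt{V(u)^2-\lambda^2}}\,\mathbb 1_{\{|\lambda|<V(u)\}}+\frac{\sigma^2}{2\pi}. \tag{3.2}$$

We call $f$ the evolutionary spectrum of the record. For constant $a$ it is the Jakes spectrum and depends on the route only through $V$. For $a(\alpha)=\sin\alpha$ and $\vartheta=0$ it has the semicircular shape used in [15], Section 5.

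A rigid motion of the route, with the corresponding change of $a$, leaves the law of $X$ unchanged. We therefore measure errors as follows.

**Definition 3.2:** *For routes $\gamma,\tilde\gamma$ with positions $x_t=T\gamma(t/T)$ and $y_t=T\tilde\gamma(t/T)$, let*

$$d_T^2(\gamma,\tilde\gamma)=\min_g\frac1T\sum_{t=1}^T\min\{1,|gy_t-x_t|^2\},$$

*where $g$ runs over the rigid motions.*

This is a pseudometric. It is measured on the scale of the wavelength, while the route has length of order $T$.

## 4 Minimax estimates of the route

### 4.1 Assumptions and a bound for a known field

**Assumptions:**

(A1) $\Gamma$ is a compact subset of $C^1([0,1],\mathbb R^2)$. Every $\gamma\in\Gamma$ satisfies $0<|\gamma'|<\pi$ and is not contained in a line.

(A2) $\mathcal A$ is a compact set of real $2\pi$-periodic functions in the $C^2$ norm. Each member has finitely many zeros in a period.

For example, $\Gamma$ may consist of all routes with $|\gamma(0)|\le1$, speed in $[V_0,V_1]\subset(0,\pi)$, a prescribed modulus of continuity for $\gamma'$, and $\max_{u,v}|\det(\gamma'(u),\gamma'(v))|\ge w>0$. Straight stretches and self-intersections are allowed. Both assumptions hold throughout this section.

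Let $\mathrm{KL}$ denote the Kullback–Leibler divergence and $B(P,P')=-\log\int\sqrt{dP\,dP'}$ the Bhattacharyya divergence. Neither increases under a randomized transformation of the data.

**Proposition 4.1:** *For $\gamma,\tilde\gamma\in\Gamma$ and $a,\tilde a\in\mathcal A$,*

$$\mathrm{KL}(P_{\gamma,a},P_{\tilde\gamma,\tilde a})\le C\Big(\sum_t\min\{1,|y_t-x_t|^2\}+T\|a-\tilde a\|_\infty^2\Big).$$

*The same bound holds for the joint laws of $(X,W)$.*

**Proof:** Given $W$, the record is Gaussian with covariance $\sigma^2I$. So the divergence of the joint laws equals $\sigma^{-2}\sum_t\int|ae^{ix_t\cdot e_\alpha}-\tilde ae^{iy_t\cdot e_\alpha}|^2d\alpha$. ■

Our aim is a reverse inequality in which $W$ is not observed. It will contain the roughness term

$$\tau_T(\gamma)=1+\sum_{t=2}^T|\dot x_t-\dot x_{t-1}|^2,\qquad\dot x_t=x_t-x_{t-1}.$$

### 4.2 Statistical behaviour of the filtered record

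We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 4.2:** *Let $Y=U+Q$ and $\tilde Y=\tilde U+\tilde Q$, where $(U,Q)$ and $(\tilde U,\tilde Q)$ are complex Gaussian. If $\|\operatorname{Cov}U\|\le\Lambda$ and $\|\operatorname{Cov}\tilde U\|\le\Lambda$, then*

$$\|\operatorname{Cov}U-\operatorname{Cov}\tilde U\|_F^2\le C_\Lambda\big\{B(\operatorname{law}Y,\operatorname{law}\tilde Y)+E|Q|^2+E|\tilde Q|^2\big\}.$$

**Proof:** Put $\Omega_Y=(I+\operatorname{Cov}Y)^{-1}$, and similarly for the other vectors. Add independent standard noise to $Y$ and $\tilde Y$. The resulting divergence equals $-\frac12\sum\log(1-\nu_j^2)$, where the $\nu_j$ are the eigenvalues of

$$(\Omega_Y+\Omega_{\tilde Y})^{-1/2}(\Omega_Y-\Omega_{\tilde Y})(\Omega_Y+\Omega_{\tilde Y})^{-1/2}.$$

Since $\Omega_Y+\Omega_{\tilde Y}\le2I$, we obtain $B\ge\frac18\|\Omega_Y-\Omega_{\tilde Y}\|_F^2$.

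Write $U=M\xi$ and $Y=N\xi$ with one standard Gaussian vector $\xi$. Then $\|N-M\|_F^2=E|Q|^2$ and

$$\Omega_U-\Omega_Y=\Omega_U\{(N-M)N^*+M(N-M)^*\}\Omega_Y .$$

Both $\|N^*\Omega_Y\|$ and $\|\Omega_UM\|$ are at most $1/2$. Hence $\|\Omega_U-\Omega_Y\|_F^2\le E|Q|^2$, and likewise for $\tilde U,\tilde Y$. Finally, $\operatorname{Cov}U-\operatorname{Cov}\tilde U=\Omega_U^{-1}(\Omega_{\tilde U}-\Omega_U)\Omega_{\tilde U}^{-1}$. ■

Until the end of Section 4.4 we work along a sequence $T\to\infty$, with

$$\gamma_T\to\gamma,\quad\tilde\gamma_T\to\tilde\gamma\ \text{ in }\Gamma,\qquad a_T\to a\ \text{ in }\mathcal A,\qquad\tilde a_T\in\mathcal A. \tag{4.1}$$

The positions $x_t,y_t$ are those of $\gamma_T,\tilde\gamma_T$, and $\phi$ is given by (2.2). The functions $\rho,e,\theta$ and transversality refer to $\gamma$; the functions $\tilde\rho,\tilde e$ refer to $\tilde\gamma$. Put

$$H=B(P_{\gamma_T,a_T},P_{\tilde\gamma_T,\tilde a_T})+\tau_T(\gamma_T)+\tau_T(\tilde\gamma_T).$$

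For $I\subset[0,1]$, let $I_T=\{t\in\{1,\dots,T\}:t/T\in I\}$. Constants may depend on the limits in (4.1), and inequalities are asserted for large $T$. Neighbourhoods are relative to $[0,1]$.

**Lemma 4.3:** *Let $(u,v)$ be transversal with $\tilde\rho(u,v)>0$. Suppose that at this pair*

$$a(\theta)\ne0,\qquad|\partial_u\rho|\notin\{0,|\tilde\gamma'(u)|\},\qquad|\partial_v\rho|\ne|\tilde\gamma'(v)|. \tag{4.2}$$

*(i) If $\nabla\tilde\rho(u,v)\ne\pm\nabla\rho(u,v)$, then $H\ge cT$.*

*(ii) If $\nabla\tilde\rho(u,v)=\nabla\rho(u,v)$, then $(u,v)$ has a neighbourhood $I\times J$ with*

$$\sum_{s\in I_T}\sum_{t\in J_T}\sin^2\frac{\phi(s,t)}2\le CTH. \tag{4.3}$$

**Proof:** The waves travelling along the chord have the Doppler frequencies $\lambda_1=\partial_u\rho$ at $u$ and $\lambda_2=-\partial_v\rho$ at $v$. Both lie in $(-\pi,\pi)$. Choose smooth real $2\pi$-periodic functions $\chi_1,\chi_2$, equal to one near $\lambda_1,\lambda_2$ respectively, with supports so small that:

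- $\chi_1$ vanishes near $-\lambda_1$, $\pm|\gamma'(u)|$ and $\pm|\tilde\gamma'(u)|$;
- $\chi_2$ vanishes near $\pm|\gamma'(v)|$ and $\pm|\tilde\gamma'(v)|$;
- in case (i), $\chi_1(\lambda)\chi_2(\lambda')$ vanishes near the two points $\pm(\partial_u\tilde\rho,-\partial_v\tilde\rho)$.

Let $I,J$ be short disjoint closed intervals that are neighbourhoods of $u,v$. Write $\chi_1(\lambda)=\sum_kp_ke^{ik\lambda}$, and for $s\in I_T$ put $Y_s=\sum_{k:\,1\le s+k\le T}p_kX_{s+k}$. Define $Y_t$ for $t\in J_T$ in the same way from $\chi_2$. Under $P_{\gamma_T,a_T}$ write $Y=U+Q$, where

$$U_s=\int a_T(\alpha)\,\chi_1(\dot x_s\cdot e_\alpha)\,e^{ix_s\cdot e_\alpha}\,dW(\alpha)+\sigma\sum_{k:\,1\le s+k\le T}p_k\xi_{s+k},$$

and correspondingly on $J_T$. Define $\tilde U,\tilde Q$ in the same way under the other law.

a) *The remainder.* Let $b_t=|\dot x_t-\dot x_{t-1}|$ for $2\le t\le T$, and $b_t=0$ otherwise. Then $|x_{s+k}-x_s-k\dot x_s|\le|k|\sum_{|j|\le|k|}b_{s+j}$, so

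$$(E|Q_s|^2)^{1/2}\le C\sum_k|kp_k|\sum_{|j|\le|k|}b_{s+j}+C\sum_{k:\,s+k\notin[1,T]}|p_k| .$$

The $p_k$ decay faster than any power. Minkowski's inequality gives $E|Q|^2\le C\tau_T(\gamma_T)$. Likewise $E|\tilde Q|^2\le C\tau_T(\tilde\gamma_T)$.

b) *The diagonal blocks.* For $s,s'\in I_T$, the field contributes to $EU_s\bar U_{s'}$ the integral

$$\int a_T^2(\alpha)\,\chi_1(\dot x_s\cdot e_\alpha)\,\chi_1(\dot x_{s'}\cdot e_\alpha)\,e^{i(x_s-x_{s'})\cdot e_\alpha}\,d\alpha .$$

On the support of the integrand, $e_\alpha$ makes an angle bounded away from zero with $\pm\gamma'(u)$. Since $I$ is short, $x_s-x_{s'}$ is almost parallel to $\gamma'(u)$. So the derivative of the phase has modulus at least $c|s-s'|$. Two integrations by parts bound the integral by $C(1+|s-s'|)^{-2}$.

The filtered noise has a covariance of bounded norm. The same arguments apply on $J_T$ and to $\tilde U$. Therefore $\operatorname{Cov}U$ and $\operatorname{Cov}\tilde U$ are bounded in norm, and Lemma 4.2 gives

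$$\sum_{s\in I_T}\sum_{t\in J_T}\big|EU_s\bar U_t-E\tilde U_s\bar{\tilde U}_t\big|^2\le CH. \tag{4.4}$$

c) *The off-diagonal block.* For periodic $q\in C^2$ and $R\ge1$, stationary phase ([9], Theorem 7.7.5) gives

$$\int q(\alpha)e^{iR\cos(\alpha-\vartheta)}d\alpha=\sqrt{\tfrac{2\pi}R}\,\big\{q(\vartheta)e^{i(R-\pi/4)}+q(\vartheta+\pi)e^{-i(R-\pi/4)}\big\}+O\big(\|q\|_{C^2}/R\big).$$

Apply this with $x_s-x_t=Re_\vartheta$ and $q(\alpha)=a_T^2(\alpha)\chi_1(\dot x_s\cdot e_\alpha)\chi_2(\dot x_t\cdot e_\alpha)$. Here $R\asymp T$. By (2.1), both cut-offs equal one at $\vartheta$, and $\chi_1$ vanishes at $\vartheta+\pi$. The noise contributes $O(1/T)$. Thus

$$EU_s\bar U_t=m_{st}\,e^{i(|x_s-x_t|-\pi/4)}+O(1/T),\qquad m_{st}\ge cT^{-1/2}.$$

In case (i) both leading terms for $\tilde U$ vanish, and (4.4) yields $H\ge cT$. In case (ii),

$$E\tilde U_s\bar{\tilde U}_t=\tilde m_{st}\,e^{i(|y_s-y_t|-\pi/4)}+O(1/T),\qquad\tilde m_{st}\ge0 .$$

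Since $|m-\tilde me^{i\phi}|\ge m|\sin(\phi/2)|$ for all $m,\tilde m\ge0$, and $H\ge1$, (4.4) yields (4.3). ■

### 4.3 Removing the phase ambiguity

In this subsection we assume $H=o(T)$.

Choose a compact interval $A$ on which $\gamma$ is not straight, so short that the directions of $\gamma'$ and of $\tilde\gamma'$ each vary by less than $\pi/4$ on it. For distinct $u,v\in A$, both $\rho$ and $\tilde\rho$ are at least $c|u-v|$. Their $v$-derivatives have the sign of $v-u$, and their $u$-derivatives have the opposite sign.

By Lemma 2.1 we can choose successively three interior points $u_1,u_2,u_3$ of $A$ with the following properties:

- the $\gamma(u_i)$ avoid $\mathcal L$ and are not collinear;
- for $i\ne j$, the pair $(u_i,u_j)$ is transversal and $a(\theta(u_i,u_j))\ne0$.

**Lemma 4.4:** *The route $\tilde\gamma$ is a rigid image of $\gamma$.*

**Proof:** Among the transversal pairs with $\tilde\rho>0$, each condition in (4.2) holds on a dense open subset. Indeed, $\theta$ and $\partial_u\rho$ are locally strictly monotone in $v$, and $\partial_v\rho$ is so in $u$. By Lemma 4.3(i) and continuity,

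$$\nabla\tilde\rho=\pm\nabla\rho\quad\text{at every transversal pair with }\tilde\rho>0. \tag{4.5}$$

On $A$ the signs agree, so $\partial_v\tilde\rho(u_i,v)=\partial_v\rho(u_i,v)$ for almost every $v\in A$. Integrating from $u_i$ gives $\tilde\rho(u_i,\cdot)=\rho(u_i,\cdot)$ on $A$. By Lemma 2.2 we may move $\tilde\gamma$ rigidly so that $\tilde\gamma=\gamma$ on $A$.

Let $u$ be an endpoint of the largest interval containing $A$ on which the two routes agree. Their derivatives also agree at $u$. By Lemma 2.1(i) there is an interior point $v$ of $A$ with $(u,v)$ transversal. Moving $v$ slightly, we arrange $\partial_u\rho(u,v)\ne0$. Then $\nabla\tilde\rho=\nabla\rho\ne0$ at $(u,v)$, so (4.5) holds with the plus sign at all nearby pairs $(u',v')$.

In particular, $\gamma'(v')\cdot\tilde e(u',v')=\gamma'(v')\cdot e(u',v')$. Both unit vectors are close to $e(u,v)$, which is not parallel to $\gamma'(v)$. So they coincide. Hence $\tilde\gamma(u')$ lies on the line through $\gamma(v')$ and $\gamma(u')$, for every $v'$ near $v$. These lines are not all equal, because $\partial_v\theta\ne0$. Thus $\tilde\gamma=\gamma$ near $u$, and the largest interval is $[0,1]$. ■

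It follows that $\max_{s,t}|\phi(s,t)|=o(T)$. We must reduce this to $o(1)$ on a large set.

Let $\mathcal T$ be the open symmetric set of pairs having a neighbourhood on which (4.3) holds for some $C$. By Lemmas 4.3(ii) and 4.4, it contains every transversal pair with $\partial_u\rho\ne0$ and $a(\theta)\ne0$. For fixed $u$, this excludes only countably many transversal $v$. In particular, $(u_i,u_j)\in\mathcal T$ for $i\ne j$, and $(u_i,v)\in\mathcal T$ for almost every $v\in A$.

By Lemma 2.1(i), every $u\in[0,1]$ is transversal to a non-empty open set of $v\in A$. Compactness now gives finitely many non-degenerate closed intervals $I^m\subset[0,1]$ and $J^m\subset A$, and closed intervals $N^i\subset A$ around the $u_i$, such that:

- the relative interiors of the $I^m$ cover $[0,1]$, and $I^m\times J^m$ consists of transversal pairs;
- $I^m\times J^m$, $N^i\times J^m$ and $N^i\times N^j$ ($i\ne j$) lie in $\mathcal T$, so that (4.3) holds on them;
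- triangles with one vertex on each arc $\gamma(N^i)$ have area bounded below.

**Lemma 4.5:** *There are sets $G\subset A_T$ with $|A_T\setminus G|=o(T)$ and $\max_{s,t\in G}|\phi(s,t)|\to0$.*

**Proof:** a) *Choice of $G$.* Call $s,t$ *matched* if $\operatorname{dist}(\phi(s,t),2\pi\mathbb Z)\le\varepsilon$. We claim that there are $\varepsilon=\varepsilon_T\to0$ and $t_i\in A_T$ with $t_i/T\to u_i$ such that:

1. The $t_i$ are matched with each other, and each is matched with all but $\varepsilon T$ points of $A_T$.
2. All but $\varepsilon T$ points $t\in A_T$ have this property: whenever $t\in I^m_T$, $t$ is matched with all but $\varepsilon T$ points of $J^m_T$.

First fix $\varepsilon>0$. Property 2 holds for large $T$ by (4.3), $H=o(T)$ and Markov's inequality. For property 1, take a finite union $A'\subset A$ of closed intervals with $|A\setminus A'|<\varepsilon/2$ and $\{u_i\}\times A'\subset\mathcal T$ for all $i$. This inclusion persists on neighbourhoods of the $u_i$ of length less than $\varepsilon$. A uniformly chosen triple from these neighbourhoods has property 1 with probability tending to one. Letting $\varepsilon$ decrease slowly proves the claim.

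Let $G$ consist of the points which have the property in 2 and are matched with all three $t_i$. It contains the $t_i$.

Move $(y_t)$ by the rigid motion of Lemma 2.2 for $t_1,t_2,t_3$, and put $\delta_t=y_t-x_t$. Then $\max_t|\delta_t|=o(T)$. The moved routes converge uniformly to $\gamma$ and are precompact in $C^1$, so they converge in $C^1$. Hence $\max_t|\delta_t-\delta_{t-1}|\to0$.

We use the exact identity

$$\phi(s,t)=(\delta_s-\delta_t)\cdot e_{st},\qquad e_{st}=\frac{(x_s-x_t)+(y_s-y_t)}{|x_s-x_t|+|y_s-y_t|}. \tag{4.6}$$

Fix a constant $\kappa\in(0,1/3]$, specified below. Let $\eta=\eta_T\ge0$ be the smallest number such that

$$|\delta_t-\delta_{t'}|\le\kappa+\eta|t-t'|\qquad\text{for all }t,t'\in G. \tag{4.7}$$

Then $\eta\to0$. We show that in fact $\eta=0$ for large $T$.

b) *A global bound.* Let $t=t_i$, and let $s,s'\in G\setminus\{t\}$ with $|s'-t|\le|s-t|$. By (4.6),

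$$\phi(s,t)-\phi(s',t)=(\delta_s-\delta_{s'})\cdot e_{st}+(\delta_{s'}-\delta_t)\cdot(e_{st}-e_{s't}).$$

On $A_T$ we have $|x_s-x_t|\ge c|s-t|$. So $|e_{st}|\le1$ and $|e_{st}-e_{s't}|\le\min\{2,C|s-s'|/|s-t|\}$. With (4.7),

$$|\phi(s,t)-\phi(s',t)|\le3\kappa+C\eta|s-s'| .$$

This also holds for $s'=t$, where $\phi(t,t)=0$. Lemma 2.3, with $n=o(T)$, gives $\max_{s\in G}|\phi(s,t_i)|=o(1+\eta T)$. Lemma 2.2 then gives

$$\max_{s\in G}|\delta_s|=o(1+\eta T). \tag{4.8}$$

c) *The extremal pair.* Suppose $\eta>0$ along a subsequence. Take $t,t'\in G$ with equality in (4.7), and put $b=|t-t'|$. By (4.8), $\kappa+\eta b=o(1+\eta T)$, so $b=o(T)$. Along a further subsequence, $t/T$ and $t'/T$ converge to a point $u$ in the relative interior of some $I^m$.

Let $F$ be the set of points of $G\cap J^m_T$ matched with both $t$ and $t'$. It omits $o(T)$ points of $J^m_T$. On $F$ consider

$$\zeta(s)=\phi(s,t)-\phi(s,t')=(\delta_{t'}-\delta_t)\cdot e_{st}+(\delta_s-\delta_{t'})\cdot(e_{st}-e_{st'}). \tag{4.9}$$

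On $J^m_T\times I^m_T$, $e_{st}$ is a smooth function of $(x_s-x_t)/T$ and $(y_s-y_t)/T$, both bounded away from zero. Its differences in $s$, in $t$, and in both variables are therefore at most $C|s-s'|/T$, $Cb/T$ and $Cb|s-s'|/T^2$. By (4.7),

$$\begin{aligned}|\zeta(s)-\zeta(s')|&\le C(\kappa+\eta b)\frac{|s-s'|}T+C(\kappa+\eta|s-s'|)\frac bT+C(\kappa+\eta T)\frac{b|s-s'|}{T^2}\\&\le C_0\kappa+C_0\frac{\eta b}T|s-s'| .\end{aligned}$$

The constant $C_0$ depends only on $\gamma$ and the finitely many rectangles. We choose $\kappa\le1/C_0$.

The function $\zeta$ stays within $2\varepsilon$ of $2\pi\mathbb Z$. By Lemma 2.3 its oscillation on $F$ is $o(1+\eta b)$. By (4.8) the last term of (4.9) is also $o(1+\eta b)$. Since $|\delta_{t'}-\delta_t|=\kappa+\eta b$, the function

$$s\mapsto\frac{\delta_{t'}-\delta_t}{|\delta_{t'}-\delta_t|}\cdot e_{st}$$

has oscillation $o(1)$ on $F$. Passing to the limit, we find a unit vector $\mathbf n$ such that $\mathbf n\cdot e(v,u)$ is constant for $v\in J^m$. This is impossible, because $e(v,u)$ sweeps a non-degenerate arc of the unit circle.

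Thus $\eta=0$ for large $T$. Now (4.8) and $|\phi(s,t)|\le|\delta_s|+|\delta_t|$ finish the proof. ■

### 4.4 The information inequality

**Theorem 4.6:** *Assume (A1) and (A2). There is a constant $C=C(\Gamma,\mathcal A,\sigma)$ such that, for all $T$, all $\gamma,\tilde\gamma\in\Gamma$ and all $a,\tilde a\in\mathcal A$,*

$$T\,d_T^2(\gamma,\tilde\gamma)\le C\big\{B(P_{\gamma,a},P_{\tilde\gamma,\tilde a})+\tau_T(\gamma)+\tau_T(\tilde\gamma)\big\}.$$

**Proof:** Otherwise there is a sequence along which $Td_T^2/H\to\infty$. Since $d_T\le1$ and $H\ge2$, we have $T\to\infty$ and $H=o(T)$. By compactness we may assume (4.1), so Section 4.3 applies. Put $J=\bigcup_mJ^m$.

On $G\times G$, Lemma 4.5 gives $\phi^2\le C\sin^2(\phi/2)$. Average (4.3) over all triples with $t_i\in G\cap N^i_T$. We obtain a new triple with

$$T\sum_{i<j}\phi(t_i,t_j)^2+\sum_i\sum_{s\in G\cap J_T}\phi(s,t_i)^2\le CH .$$

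Move $(y_t)$ by the rigid motion of Lemma 2.2 for this triple, and again put $\delta_t=y_t-x_t$. Then

$$\sum_{s\in G\cap J_T}|\delta_s|^2\le CH,\qquad\max_t|\delta_t|=o(T). \tag{4.10}$$

For $t\in I^m_T$ let $\psi_t(s)=|x_s-x_t-\delta_t|-|x_s-x_t|$, so that $|\phi(s,t)-\psi_t(s)|\le|\delta_s|$. We claim that, uniformly in $t\in I^m_T$,

$$\sum_{s\in G\cap J^m_T}\sin^2\frac{\psi_t(s)}2\ge cT\min\{1,|\delta_t|^2\}. \tag{4.11}$$

If not, there is a subsequence, with $\delta_t\neq0$, along which the left side is $o(T\min\{1,|\delta_t|^2\})$ and

$$t/T\to u\in I^m,\qquad\delta_t/|\delta_t|\to\mathbf n,\qquad|\delta_t|\to l\in[0,\infty].$$

Write $\psi_t(s)=|\delta_t|\,q_T(s/T)$, extending $q_T$ to $J^m$ by replacing $x_s$ with $T\gamma_T(v)$. Since $|\delta_t|=o(T)$, $q_T$ converges in $C^1(J^m)$ to the non-constant function $q(v)=-\mathbf n\cdot e(v,u)$.

If $l<\infty$, the left side of (4.11), divided by $T|\delta_t|^2$, tends to $l^{-2}\int_{J^m}\sin^2(lq/2)>0$. For $l=0$ this expression is read as $\int_{J^m}q^2/4$.

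If $l=\infty$, take a subinterval on which $|q'|$ is bounded below. There $\psi_t$ is monotone, with steps of order $|\delta_t|/T=o(1)$ and total increment tending to infinity. So $\sin^2(\psi_t(s)/2)\ge1/2$ for at least $cT$ values of $s$.

Omitting the $o(T)$ points outside $G$ changes neither conclusion. This proves (4.11).

Now use $\sin^2(\psi_t(s)/2)\le2\sin^2(\phi(s,t)/2)+|\delta_s|^2$, and sum (4.11) over $t$ and $m$. By (4.3) and (4.10), $\sum_t\min\{1,|\delta_t|^2\}\le CH$. Hence $Td_T^2\le CH$, a contradiction. ■

### 4.5 The resulting estimator

For $\beta>0$ put $n=\lceil\beta\rceil-1$. Let $\Lambda^\beta(L)$ be the set of functions whose derivatives of orders $0,\dots,n$ are bounded by $L$, and whose $n$-th derivative is $(\beta-n)$-Hölder with constant $L$. We use the classical bound of Kolmogorov and Tikhomirov: $\Lambda^\beta(L)$ has an $\varepsilon$-net in the supremum norm of log-cardinality at most $C\varepsilon^{-1/\beta}$. For $\beta>1$ the constant depends only on $L$ and $n$.

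Let $T\ge2$. For positive integers $i,L',k,l$, take a smallest $2^{-k}$-net of $\Gamma\cap\Lambda^{1+i/\log T}(L')$ and a smallest $2^{-l}$-net of $\mathcal A$. Both nets are taken in the supremum norm, inside the sets they cover. Give each pair $(\gamma,a)$ from the two nets the weight

$$w=\log(\text{number of these pairs})+i+L'+k+l .$$

List all pairs with their weights as $(\gamma_j,a_j,w_j)$, so that $\sum_je^{-w_j}\le1$. Let $p_j$ be the density of $P_{\gamma_j,a_j}$, and define

$$\hat\gamma=\gamma_{\hat\jmath},\qquad\hat\jmath=\arg\max_j\big\{\log p_j(X)-2w_j-\tau_T(\gamma_j)\big\}. \tag{4.12}$$

The maximum exists, because the densities are uniformly bounded and $w_j\to\infty$.

**Proposition 4.7:** *For $\gamma\in\Gamma$, $a\in\mathcal A$ and $k\ge1$,*

$$\big(E\,d_T^{2k}(\hat\gamma,\gamma)\big)^{1/k}\le C_k\inf_j\Big\{T^2\|\gamma-\gamma_j\|_\infty^2+\|a-a_j\|_\infty^2+\frac{w_j+\tau_T(\gamma)}T\Big\}.$$

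**Proof:** Let $p$ be the true density, $B_j=B(P_{\gamma,a},P_{\gamma_j,a_j})$, and

$$S=\sum_je^{B_j-w_j}\sqrt{p_j(X)/p(X)} .$$

Then $ES\le1$, so $P(\log S>z)\le e^{-z}$. By (4.12), for every $j$,

$$2B_{\hat\jmath}+\tau_T(\hat\gamma)\le2\log S+\log\frac{p}{p_j}(X)+2w_j+\tau_T(\gamma_j).$$

We have $E|\log(p/p_j)|\le\mathrm{KL}(P_{\gamma,a},P_{\gamma_j,a_j})+2$. The log-ratio is a polynomial of degree two in Gaussian variables. By hypercontractivity its $L^k$ norm is at most $C_k$ times its $L^1$ norm. Also $\tau_T(\gamma_j)\le2\tau_T(\gamma)+CT^3\|\gamma-\gamma_j\|_\infty^2$. Now apply Proposition 4.1 and Theorem 4.6. ■

For the rates we need two further conditions. Put $\Theta=\Gamma\cap\Lambda^\beta(L)$.

(A3) $\mathcal A\subset\Lambda^{(\beta-1)/3}(L_1)$ for some $L_1$. This follows from (A2) if $\beta\le7$.

(A4) $\Theta$ contains a neighbourhood, in the $\Lambda^\beta$ norm, of a circular arc $\gamma_0(u)=V_*e_u$.

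**Theorem 4.8:** *Assume (A1) and (A2). Let $\beta>1$ and $r_T=T^{-(\beta-1)/(2\beta+1)}$.*

*(i) Under (A3), the estimator (4.12), which does not depend on $\beta$ or $L$, satisfies for every $k\ge1$*

$$\sup_{\gamma\in\Theta,\ a\in\mathcal A}E\,d_T^{2k}(\hat\gamma,\gamma)\le C_k\,r_T^{2k}.$$

*(ii) Under (A4), for every fixed $a\in\mathcal A$ and all large $T$,*

$$\inf_{\check\gamma}\ \sup_{\gamma\in\Theta}E\,d_T^2(\check\gamma,\gamma)\ge c\,r_T^2 .$$

*The infimum may be taken over estimators which know $a$ and the whole field $Z$.*

**Proof:** (i) It suffices to treat large $T$. The grid contains an exponent $\beta'\in[\beta-1/\log T,\beta]$ with $\lceil\beta'\rceil=\lceil\beta\rceil$, and then $\Theta\subset\Lambda^{\beta'}(\lceil L\rceil)$. Take its net of radius of order $r_T/T=T^{-3\beta/(2\beta+1)}$, and the net of $\mathcal A$ of radius of order $r_T$.

Both have log-cardinality at most $CT^{3/(2\beta+1)}=CTr_T^2$. The remaining part of the weight is $O(\log T)$. Finally,

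$$\tau_T(\gamma)\le1+CT^{3-2\min(\beta,2)}\le CTr_T^2 .$$

Proposition 4.7 gives the assertion.

(ii) Let $h=1/\lceil T^{3/(2\beta+1)}\rceil$. Then

$$Th^\beta\asymp r_T,\qquad Th\asymp r_T^{-2},\qquad h^{\beta-1}\asymp r_T^3. \tag{4.13}$$

Take a smooth non-zero function $\Psi$ supported in $(0,1)$. For $\omega_j\in\{0,1\}$ put

$$\gamma_\omega(u)=\gamma_0\Big(u+c_0h^\beta\sum_{1/(2h)\le j<1/h}\omega_j\Psi(u/h-j)\Big).$$

For small $c_0$ these routes lie in $\Theta$. By the Varshamov–Gilbert bound ([16], Lemma 2.9), we can select $e^{c/h}$ vectors $\omega$, any two of which differ in a fixed fraction of their coordinates. The positions on two selected routes differ by at most $Cc_0r_T$, and by at least $cc_0r_T$ in root mean square. By Proposition 4.1 the joint laws of $(X,W)$ have divergence at most $Cc_0^2Tr_T^2\le Cc_0^2/h$.

It remains to see that rigid motions do not reduce the separation. Suppose that $g$ brings the truncated root mean square distance below $\varepsilon c_0r_T$. The routes agree for $t\le T/2$, so $|gx_t-x_t|\le2\varepsilon c_0r_T$ for at least $T/5$ of these indices. Three of the corresponding points on the circle span a triangle of area at least $cT^2$. As $g$ is affine, $|gz-z|\le C\varepsilon c_0r_T$ along both routes. For small $\varepsilon$ this contradicts the separation above.

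So the selected routes are $cc_0r_T$-separated in $d_T$. For small $c_0$, Fano's inequality ([16], Theorem 2.5) gives the result. ■

**Remark 4.9** The constant in Theorem 4.6 comes from compactness and is not explicit. The estimator (4.12) is an exhaustive search. We do not know whether the rate $r_T$ can be attained in polynomial time.

## 5 Applications and limits

### 5.1 The speed and the evolutionary spectrum

Let $\gamma^*$ be a point of $\Theta$ closest to $\hat\gamma$ in $d_T$, and let $V^*=|(\gamma^*)'|$. This step uses $\beta$ and $L$.

**Theorem 5.1:** *Assume (A1)–(A3) and $\beta\ge2$. Then*

$$\sup_{\gamma\in\Theta,\ a\in\mathcal A}E\int_0^1(V^*(u)-V(u))^2\,du\le C\,T^{-6(\beta-1)/(2\beta+1)} .$$

*Under (A4) this rate is minimax, whether or not the field is known. If $\beta\ge9/4$, then $\gamma^*$ also attains the mean square rate $r_T^2$ with the truncation in Definition 3.2 removed.*

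**Proof:** Put $d=d_T(\gamma^*,\gamma)\le2d_T(\hat\gamma,\gamma)$ and $r=r_T$, and let $T$ be large. Suppose first that $d<1/4$. Let $g$ be the optimal rigid motion, written in rescaled coordinates, and put $\Delta=g\gamma^*-\gamma$ and $\delta_t=T\Delta(t/T)$. Let $h$ be as in (4.13).

Call an interval $I$ of length at least $h$ *good* if $|\delta_t|\le1$ for at least half of the $t\in I_T$. Let $d_I^2$ be the average of $\min\{1,|\delta_t|^2\}$ over $I_T$. On a good interval, at least a quarter of the indices satisfy $|\delta_t|\le2d_I$. Choose $\lceil\beta\rceil$ of them with mutual distances at least $cT|I|$. Lagrange interpolation of the Taylor polynomial of $\Delta$ at these points gives

$$\sup_I|\Delta|+|I|\sup_I|\Delta'|\le C\big(|I|^\beta+d_I/T\big). \tag{5.1}$$

Split $[0,1]$ into blocks of length $h$. By (5.1) and (4.13), the good blocks contribute at most $C(r^6+r^4d^2)$ to $\int|\Delta'|^2$. They contribute at most $C(r^2+d^2)$ to $T^{-1}\sum_t|\delta_t|^2$.

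The other blocks have total length at most $Cd^2$. Every interval of length $\max(h,4d^2)$ is good. So on these blocks (5.1) gives $|\Delta'|\le C(r^2+d^{2\beta-2})$ and $T|\Delta|\le C(1+Td^{2\beta})$. For $\beta\ge2$ we conclude that

$$\int|\Delta'|^2\le C(r^6+d^6),\qquad\frac1T\sum_t|\delta_t|^2\le C\big(r^2+d^2+T^2d^{4\beta+2}\big).$$

If $d\ge1/4$, both bounds hold trivially with any $g$ that matches the starting points.

Now use $|V^*-V|\le|\Delta'|$ and the moment bounds of Theorem 4.8(i). For the last assertion, note that $T^2r^{4\beta}\le1$ when $\beta\ge9/4$. For the lower bound, the speeds of the selected routes in the proof of Theorem 4.8(ii) are $ch^{\beta-1}$-separated in $L_2$, and $h^{\beta-1}\asymp r^3$. ■

**Remark 5.2** For constant $a$, the normalized signal part of (3.2) is the law of $V(u)\cos\alpha$ with $\alpha$ uniform. Substituting $V^*$ estimates it with time-integrated squared Wasserstein-2 error $\frac12\int(V^*-V)^2$. Theorem 5.1 is thus also a rate for the evolutionary spectrum.

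This spectrum is far from containing all the information. Take two fixed routes in $\Gamma$ with the same speed profile which are not rigid images of each other. For constant $a$ they have identical evolutionary spectra. Yet some distance between two of their points differs by an amount of order $T$, so $d_T$ stays bounded below. Since $\tau_T=o(T)$ on $\Gamma$, Theorem 4.6 gives $B\ge cT$ for large $T$. The likelihood ratio test therefore separates the two records with error probabilities at most $e^{-cT}$.

### 5.2 Two situations in which recovery fails

Both the turning of the route and the planar scattering matter.

**Proposition 5.3:** *In (3.1), let $Z$ be a stationary complex Gaussian field on $\mathbb R^n$ with known covariance function $K\in C^1$. Let $\gamma$ be a route in $\mathbb R^n$ such that $|R\,\partial_RK(Re)|\le C$ for all $R>0$ and all chord directions $e$ of $\gamma$. Then there are $b,c>0$ such that, for large $T$, every estimator based on $X$ has $E\,d_T^2\ge c$ at one of the two routes $\gamma$ and $(1+b/T)\gamma$.*

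**Proof:** The entries of the two covariance matrices $\Sigma,\tilde\Sigma$ differ by at most $Cb/T$. Both matrices are at least $\sigma^2I$. So the Kullback–Leibler divergence is at most $\sigma^{-4}\|\Sigma-\tilde\Sigma\|_F^2\le Cb^2$.

There are two sets of at least $cT$ indices whose positions are at least $cT$ apart. Between these sets $\phi\ge cb$. After any rigid motion, all points of one of the two sets are therefore displaced by at least $cb/2$. Hence $d_T\ge c'b$ for $b\le1$. Take $b$ small and apply the two-point bound ([16], Theorem 2.2). ■

On a straight road in direction $e_0$ with $a(\alpha)=\sin\alpha$, we have $K(Re_0)=2\pi J_1(R)/R$, and the proposition applies. So the requirement in (A1) that the route turn cannot be dropped. For isotropic scattering in three dimensions, $K(z)=\sin|z|/|z|$, and the proposition applies to every route. In both cases the position error does not tend to zero on the scale of the wavelength, even for a choice between two routes.
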